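# FCR-Controlling Intervals without Replicates under Unknown Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct confidence intervals for selected means when each of $p$ means is observed once and the noise distribution is unknown. The errors are assumed only to be independent, with a common log-concave density of median zero. The intervals control the frequentist false coverage rate (FCR) at level $q$ for every $p\ge2$, every vector of means and every selection rule. A companion step-up rule controls the false discovery rate under the same assumptions. Suppose further that the noise has regular tails, as the normal, Laplace and logistic laws do, and that at most $k$ means are nonzero, where $\log(p/k)/\sqrt{\log p}\to\infty$. Then, with probability tending to one, the step-up rule selects every mean that the Benjamini–Hochberg rule with known noise selects at any fixed level below $q$, and its intervals lie inside the corresponding Benjamini–Yekutieli intervals. When the true noise is normal, or Subbotin with shape greater than one, no rule that is valid for all log-concave noise can match these selections unless this sparsity condition holds.

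**AMS subject classifications:** 62J15, 62G15, 62C12.

## 1. Introduction

An interval for a selected parameter depends on the far tail of the noise, because large errors are the ones that get selected. In a study with thousands of parameters and little replication, this is the part of the model that is hardest to check. This paper asks whether the tail can be bounded from the same observations that contain the signals, without giving up a finite-sample guarantee.

Benjamini and Yekutieli (2005), B-Y below, introduced the FCR and controlled it for any selection rule when the noise law is known. Qiu and Hwang (2007) and Zhao (2009) built empirical Bayes intervals from a prior that mixes a point mass at zero with a normal distribution. Zhao's loss function also decides when an interval should exclude zero. Later constructions include Zhao and Sarkar (2015), Weinstein and Yekutieli (2020), Woody, Padilla and Scott (2022), and Frostig and Benjamini (2025). Zhao (2009) closes by pointing out that a known common variance is an impractical assumption. The usual remedy keeps normality and uses a sample variance for each population, as in Hwang, Qiu and Zhao (2009) and Zhao and Sugasawa (2026). This requires replicates.

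Without replicates, the noise has to be learned from the means that are zero. This is the empirical null of Efron (2004). For normal noise, estimation of the null parameters is studied by Jin and Cai (2007) and Kotekal and Gao (2025), and intervals for the null location by Wang, Chai and Gao (2026). The work closest to ours is Roquain and Verzelen (2022). For a normal null with unknown mean and variance and $k$ arbitrary alternatives, they show that the procedure of Benjamini and Hochberg (1995), BH below, can be mimicked asymptotically if and only if $k=o(p/\log p)$. They also treat location families of known shape. Methods that leave the shape free typically use a separate sample of known nulls (Bates et al. 2023), or a symmetric null together with signals of one sign (Barber and Candès 2015; Arias-Castro and Chen 2017). Log-concavity has been used to detect mixing (Walther 2002) and to estimate a background component (Arias-Castro and Jiang 2021).

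Here the noise may be any log-concave law with median zero, and the signals are shifts of either sign. We know of no earlier procedure for this setting that combines finite-sample error control with the power of BH. We obtain three results.

1. The FCR and the false discovery rate (FDR) can be controlled in finite samples with no assumption on the means (Theorems 3.1 and 3.2).
2. Let at most $k=o(p)$ means be nonzero. Our intervals are then asymptotically as short as the B-Y intervals with known noise, provided the B-Y selection count is at least $k$ (Theorem 4.1). If the noise has regular tails and $\log(p/k)/\sqrt{\log p}\to\infty$, our selections also match those of BH with known noise (Theorem 4.2).
3. For normal noise, and Subbotin noise of shape greater than one, this last condition is necessary for any valid procedure (Theorem 4.3).

Our noise class is nonparametric, while Roquain and Verzelen allow more general alternatives and an unknown location. Neither boundary therefore implies the other.

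The construction joins two classical facts. Adding an independent variable to a log-concave one can only spread its quantiles apart (Lewis and Thompson 1981). A log-concave tail can be bounded by extrapolating from two order statistics, as in the tolerance limits of Hanson and Koopmans (1964). The first fact lets us use the second on data that contain an unknown number of signals.

Section 2 gives the model and a bound on the noise quantiles. Section 3 builds the intervals and the selection rule. Section 4 compares them with the procedures that know the noise and finds the sparsity boundary. Proofs are in the Supplementary Materials.

## 2. Log-Concave Model for the Noise

### 2.1. Model Assumption

Fix $q\in(0,1)$ and $p\ge2$. We observe
$$X_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i\overset{i.i.d.}{\sim}F,\qquad i=1,\dots,p. \tag{1}$$
The vector $\theta\in\mathbb R^p$ is fixed and unknown. The law $F$ is an unknown member of $\mathcal F$, the class of laws with a log-concave density $f$ and median zero. Symmetry is not assumed. Let $\Theta_k$ be the set of vectors with at most $k\ge1$ nonzero entries. A guarantee for every $\theta$ also holds under every prior, so it implies control of the Bayes FCR used by Zhao (2009).

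Write $S(x)=P(\varepsilon_1>x)$. For $0<\alpha<1$, define the quantiles $u_\pm(\alpha)$ by
$$P\{\varepsilon_1>u_+(\alpha)\}=P\{\varepsilon_1<-u_-(\alpha)\}=\alpha .$$
The distribution and survival functions of a log-concave density are log-concave. Hence $\Lambda=-\log S$ is convex, and its inverse
$$Q(y)=u_+(e^{-y}),\qquad y>0,$$
is increasing and concave, with $Q(\log2)=0$.

A selection rule returns an index set $\mathcal R=\mathcal R(X)$ of size $R$. The FCR of intervals $CI_i$ is
$$FCR=E\,\frac{\#\{i\in\mathcal R:\theta_i\notin CI_i\}}{\max(R,1)} .$$
The FDR is the same expression with the event $\theta_i=0$ in place of $\theta_i\notin CI_i$.

### 2.2. Oracle Interval

Hold the other observations $X_{-i}$ fixed. The *selection count* $R_i$ is the smallest value of $R$ over those values of $X_i$ for which $i$ is selected, with $R_i=1$ if there are none. For fixed thresholds, top-$K$ selection and BH, $R_i=R$ whenever $i$ is selected. With $F$ known, the B-Y interval is
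$$\Big[X_i-u_+\Big(\frac{qR_i}{2p}\Big),\ X_i+u_-\Big(\frac{qR_i}{2p}\Big)\Big]. \tag{2}$$
We call it the *oracle interval* at level $q$.

Given nonincreasing threshold functions $t_\pm$, put $\mathcal A_0=\emptyset$ and
$$\mathcal A_j=\Big\{i:\ X_i>t_+\Big(\frac{qj}{2p}\Big)\ \text{ or }\ X_i<-t_-\Big(\frac{qj}{2p}\Big)\Big\},\qquad 1\le j\le p. \tag{3}$$
The *step-up rule* at level $q$ selects $\mathcal A_J$, where $J=\max\{j:\#\mathcal A_j\ge j\}$. The sets increase with $j$, so $\#\mathcal A_J=J$. The choice $t_\pm=u_\pm$ gives the two-sided BH rule with known noise, whose selected set we denote by $BH_F(q)$.

The next proposition explains why our benchmark is (2) and not a Bayes interval of constant length.

**Proposition 2.1** *Suppose a procedure reports closed intervals and has $FCR\le q$ for all $\theta$ and all noise laws $N(0,\sigma^2)$, $\sigma>0$. Then for all $\theta$ and $\sigma$,*
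$$E\,\frac{\#\{i\in\mathcal R:\ Len(CI_i)<|X_i-\theta_i|\}}{\max(R,1)}\le 2q .$$

For a mean drawn from $N(0,\tau^2)$, the error $X_i-\theta_i$ has conditional mean $\sigma^2X_i/(\sigma^2+\tau^2)$ and constant conditional variance. So for small $q$, an unknown variance alone forces most lengths to grow with the selected observations.

### 2.3. Bounding the Noise Quantiles

The data carry direct information about the average survival function
$$H(x)=\frac1p\sum_{i=1}^pS(x-\theta_i).$$
The following lemma is the dispersive property of Lewis and Thompson (1981), in the form we need.

**Lemma 2.1** *Let $F\in\mathcal F$, $\theta\in\mathbb R^p$ and $0<v'<v<1$. If $H(x)\ge v$ and $H(x')\le v'$, then $u_+(v')-u_+(v)\le x'-x$.*

Order the observations as $X_{[1]}\ge\dots\ge X_{[p]}$, and set
$$\ell=\log(4p^2/q),\qquad m=\big\lceil p/2+\sqrt{p\ell/2}\,\big\rceil .$$
For $1\le j<p$, let $\underline v_j<j/p<\overline v_j$ be the two solutions $v$ of $p\,\mathrm{kl}(j/p,v)=\ell$, where
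$$\mathrm{kl}(s,v)=s\log\frac sv+(1-s)\log\frac{1-s}{1-v}.$$
These nonrandom numbers are confidence limits for $H(X_{[j]})$.

Call a pair of ranks $(a,b)$ *admissible* if $1\le a<b\le p-m$ and $\overline v_a<\underline v_b$. Writing $\log_+=\max(\log,0)$, define
$$c_{ab}(\alpha)=X_{[a]}-X_{[m]}+(X_{[a]}-X_{[b]})\,\frac{\log_+(\overline v_a/\alpha)}{\log(\underline v_b/\overline v_a)},\qquad \hat u_+(\alpha)=\min_{(a,b)}c_{ab}(\alpha). \tag{4}$$
The minimum is over admissible pairs. It is $+\infty$ if $p$ is so small that there are none. Define $\hat u_-$ by applying (4) to $-X$.

The first difference in (4) bounds the distance from the median of the noise to a moderate quantile. The second bounds the slope of $Q$ at that quantile. By concavity, the slope can only decrease further out.

**Theorem 2.1** *For every $F\in\mathcal F$ and $\theta\in\mathbb R^p$, with probability at least $1-q/p$,*
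$$u_+(\alpha)\le\hat u_+(\alpha)\quad\text{and}\quad u_-(\alpha)\le\hat u_-(\alpha)\qquad\text{for all }0<\alpha<1 .$$

## 3. FCR-Controlling Intervals

### 3.1. Arbitrary Selection Rules

Put $q_0=q(1-1/p)$. For a selected index $i$, report
$$CI_i=\Big[X_i-\hat u_+\Big(\frac{q_0R_i}{2p}\Big),\ X_i+\hat u_-\Big(\frac{q_0R_i}{2p}\Big)\Big]. \tag{5}$$
There is no tuning parameter other than $q$.

**Theorem 3.1** *For every $F\in\mathcal F$, every $\theta\in\mathbb R^p$ and every selection rule, the intervals (5) satisfy $FCR\le q$. With $R_i$ replaced by $1$, all $p$ intervals cover simultaneously with probability at least $1-q$.*

### 3.2. Intervals That Exclude Zero

The BH rule uses $F$, so it also needs a replacement. Conservative thresholds do not automatically preserve the FDR when they depend on the observations being tested. We therefore allow a pair of ranks to vouch only for observations that lie beyond it. Set
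$$\hat t_+(\alpha)=\min_{(a,b)}\max\{X_{[a]},\,c_{ab}(\alpha)\}, \tag{6}$$
and define $\hat t_-$ from $-X$ in the same way. These functions are nonincreasing, and $\hat t_\pm\ge\hat u_\pm\ge0$.

Let $\hat{\mathcal R}$ be the set selected by the step-up rule at level $q_0$ with thresholds $\hat t_\pm$, and let $\hat R$ be its size. For $i\in\hat{\mathcal R}$, report
$$\widehat{CI}_i=\Big[X_i-\hat u_+\Big(\frac{q_0\hat R}{2p}\Big),\ X_i+\hat u_-\Big(\frac{q_0\hat R}{2p}\Big)\Big]. \tag{7}$$

**Theorem 3.2** *None of the intervals (7) contains zero. For every $F\in\mathcal F$ and $\theta\in\mathbb R^p$ they satisfy $FCR\le q$. Consequently $\hat{\mathcal R}$ has $FDR\le q$, even when a wrong sign is counted as a false discovery.*

## 4. Comparison with the Oracle

From now on $q$ is fixed, $p\to\infty$, and $k$ may depend on $p$. The procedures of Section 3 do not use $k$.

### 4.1. Length

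**Theorem 4.1** *Suppose $k/p\to0$. There is a sequence $e_p\to0$, depending only on $q$ and the sequence $k$, such that the following holds for all large $p$. For every $F\in\mathcal F$ and $\theta\in\Theta_k$, with probability at least $1-q/p$,*
$$\hat u_\pm\Big(\frac{q_0j}{2p}\Big)\le(1+e_p)\max\Big\{1,\frac{\log(p/j)}{\log(p/k)}\Big\}\,u_\pm\Big(\frac{qj}{2p}\Big)\qquad\text{for all }1\le j\le p .$$

Taking $j=R_i$ bounds the ratio of the length of (5) to that of (2). The bound tends to one when $R_i\ge k$. It tends to one for every selection rule when $k=p^{o(1)}$. Both conclusions are uniform over $\mathcal F$.

### 4.2. Selection

Matching the selections of BH is more delicate. The tail probability at the threshold must be right up to a factor $1+o(1)$, although most observations beyond that threshold may be signals.

Put $\kappa(y)=-Q''(y)/Q'(y)$, which equals $\Lambda''/\Lambda'^2$ at $x=Q(y)$. We call the right tail *regular* if $Q$ is twice continuously differentiable for large $y$ and, for some $c,C>0$, one of the following holds for all large $y$:
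$$\text{(T1)}\quad c/y\le\kappa(y)\le C/y,\qquad\qquad\text{(T2)}\quad\kappa(y)\le Ce^{-cy}.$$
We say that $F$ has *regular tails* if this is true of both $\varepsilon_1$ and $-\varepsilon_1$.

The Laplace and logistic laws satisfy (T2). The Subbotin law of shape $\gamma>1$ has, up to scale, density proportional to $\exp(-|x|^\gamma/\gamma)$, and $\gamma=2$ is the normal law. Integration by parts gives $\Lambda'(x)=x^{\gamma-1}+\{\gamma-1+o(1)\}/x$. Since $\Lambda''=\Lambda'(\Lambda'-x^{\gamma-1})$, we get $y\kappa(y)\to1-1/\gamma$, so (T1) holds.

For $0<q'<q$, let $\mathcal M(q')$ be the event that both of the following hold:

- $BH_F(q')\subseteq\hat{\mathcal R}\subseteq BH_F(q)$;
- for each $i\in BH_F(q')$, the interval (7) lies inside the level-$q'$ oracle interval for the rule $BH_F(q')$.

**Theorem 4.2** *Fix $F\in\mathcal F$ with regular tails and $0<q'<q$. Let $k,r\in\{1,\dots,p\}$ satisfy $k/p\to0$ and $\log(p/r)=o\{\log^2(p/k)\}$. Then*
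$$\sup_{\theta\in\Theta_k}P_{\theta,F}\big\{\#BH_F(q')\ge r\text{ and }\mathcal M(q')\text{ fails}\big\}\to0 .$$
*In particular, $\inf_{\theta\in\Theta_k}P_{\theta,F}\{\mathcal M(q')\}\to1$ if*
$$\frac{\log(p/k)}{\sqrt{\log p}}\to\infty. \tag{8}$$

By the first statement, $k=o(p)$ is enough whenever the oracle selects at least a fixed fraction of $k$ indices. It also covers the sparse form of the model in Zhao (2009), with no condition on the rate of sparsity.

**Corollary 4.1** *Let $F=N(0,\sigma^2)$, and let the $\theta_i$ be drawn independently from $(1-\pi_1)\delta_0+\pi_1N(0,\tau^2)$. If $0<\pi_1\to0$ and $\tau/\sigma$ is bounded away from zero, then $P\{\mathcal M(q')\}\to1$ for every $0<q'<q$.*

### 4.3. The Sparsity Boundary

Call a sequence of selection rules *valid* if
$$\limsup_{p\to\infty}\ \sup_{F'\in\mathcal F,\ \theta\in\Theta_k}FDR_{\theta,F'}\le q .$$
This is weaker than the guarantee in Theorem 3.2. A valid rule may use $k$, and it may be designed to do well at one particular noise law. Any FCR-controlling procedure whose intervals all exclude zero gives a valid rule.

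**Theorem 4.3** *(a) Let $F$ be a Subbotin law of shape $\gamma>1$, and suppose (8) fails. There are $q'\in(0,q)$ and $c>0$ such that every valid sequence of rules $\mathcal R$ satisfies*
$$\limsup_{p\to\infty}\sup_{\theta\in\Theta_k}P_{\theta,F}\big\{\mathcal R=\emptyset,\ BH_F(q')\text{ selects at least }c\log p\text{ nonzero means}\big\}\ge c .$$
*(b) Let $F$ be normal and $\log(p/k)\le\sqrt{\log p}$. For every $q'\in(0,1)$, every valid sequence of rules satisfies*
$$\liminf_{p\to\infty}\sup_{\theta\in\Theta_k}P_{\theta,F}\big\{\mathcal R=\emptyset,\ BH_F(q')\text{ selects at least }p^{1/3}\text{ nonzero means}\big\}\ge1-q .$$

Theorems 3.2, 4.2 and 4.3(a) together give the exact boundary.

**Corollary 4.2** *Let $F$ be normal, or Subbotin of shape $\gamma>1$. Condition (8) is necessary and sufficient for the existence of a valid sequence of rules with*
$$\inf_{\theta\in\Theta_k}P_{\theta,F}\{\mathcal R\supseteq BH_F(q')\}\to1\qquad\text{for every }0<q'<q .$$

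For normal noise the boundary has a simple explanation. The largest errors are of order $\sqrt{\log p}$. At that distance, a shift of bounded size has likelihood ratio $\exp\{O(\sqrt{\log p})\}$. Under (8) such shifts are too rare to affect the oracle, and the shifts that do affect it put a sharp convex bend in the marginal log density. When (8) fails, shifts of bounded size matter to the oracle, and some of them can be absorbed into a log-concave noise law.

## 5. Discussion

For independent errors with a common law of median zero, log-concavity is enough for finite-sample FCR and FDR control. The point mass at zero in the mixed prior plays no part in validity. It is what makes the procedure as sharp as the oracle.

Some restriction on the noise is needed. The marginal law in Zhao's model is also the law of pure noise whose variance is randomly $\sigma^2$ or $\sigma^2+\tau^2$. Consider a rule that controls the FDR for arbitrary unequal normal variances, or for all symmetric unimodal noise. In that model it must select nothing with probability at least $1-q$. Unequal unknown variances therefore require replicates or other information.

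Several questions remain. We do not know whether the factor in Theorem 4.1 is necessary when far fewer than $k$ means are selected. Dependent errors are not covered. Finally, the comparisons in Section 4 are asymptotic, and we have made no numerical study. The limits $\underline v_j,\overline v_j$ come from a union bound, so we expect (4) to be noticeably conservative at moderate $p$.

## Supplementary Materials

### A.1. Proofs of the Finite-Sample Results

**Proof of Proposition 2.1.**

Write $X=\theta+\sigma B(1)$, where $B$ is a standard Brownian motion in $\mathbb R^p$. Let $\theta^{(s)}=\theta+\sigma B(1-s)$ for $0<s<1$. Given $\theta^{(s)}$, the data follow (1) with means $\theta^{(s)}$ and noise $N(0,s\sigma^2)$. So the expected proportion of selected $i$ with $\theta_i^{(s)}\notin CI_i$ is at most $q$.

Let $s\to0$. The intervals are closed, so Fatou's lemma gives the same bound for the proportion with $X_i\notin CI_i$. An interval shorter than $|X_i-\theta_i|$ misses $X_i$ or $\theta_i$, which gives the bound $2q$. ∎

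**Proof of Lemma 2.1.**

Put $d=x'-x$, which is positive because $H(x')<H(x)$. Define $\varphi(w)=S(u_+(w)+d)$ on $(0,1)$, and extend it continuously to $[0,1]$. Its derivative is $f(u+d)/f(u)$ at $u=u_+(w)$. By log-concavity this ratio is nonincreasing in $u$, and hence nondecreasing in $w$. So $\varphi$ is convex and nondecreasing.

For every real $z$ we have $S(z+d)\ge\varphi(S(z))$. Equality holds if $S(z)<1$. If $S(z)=1$, the inequality follows because $z\le u_+(w)$ for all $w<1$. Jensen's inequality now gives
$$v'\ge H(x+d)\ge\frac1p\sum_i\varphi(S(x-\theta_i))\ge\varphi(H(x))\ge\varphi(v)=S(u_+(v)+d).$$
Therefore $u_+(v)+d\ge u_+(v')$. ∎

**Proof of Theorem 2.1.**

Let $\mathcal E$ be the event that
$$\underline v_j\le H(X_{[j]})\le\overline v_j\qquad\text{for all }1\le j<p, \tag{A.1}$$
and that the same holds in the reflected problem with data $-X$.

The count $N(x)=\#\{i:X_i>x\}$ is a sum of independent Bernoulli variables with mean $pH(x)$. Choose $x$ with $H(x)=\underline v_j$. If $H(X_{[j]})<\underline v_j$, then $N(x)\ge j$. By Theorem 1 of Hoeffding (1963), this has probability at most $\exp\{-p\,\mathrm{kl}(j/p,\underline v_j)\}=e^{-\ell}$. Likewise, $H(X_{[j]})>\overline v_j$ forces $N(x)\le j$ at a point where $H(x)=\overline v_j$, which has probability at most $e^{-\ell}$. Hence $P(\mathcal E^c)\le4pe^{-\ell}=q/p$.

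Work on $\mathcal E$, and let $(a,b)$ be admissible. Pinsker's inequality $\mathrm{kl}(s,v)\ge2(s-v)^2$ gives
$$\tfrac12\le\underline v_m<\overline v_m\le\tfrac12+2\sqrt{\ell/p}. \tag{A.2}$$
Also $\overline v_a<\underline v_b<1/2$. Since $u_+(1/2)=0$, two applications of Lemma 2.1 yield
$$u_+(\overline v_a)\le X_{[a]}-X_{[m]},\qquad u_+(\overline v_a)-u_+(\underline v_b)\le X_{[a]}-X_{[b]} .$$
The monotonicity and concavity of $Q$ give, for every $\alpha$,
$$u_+(\alpha)\le u_+(\overline v_a)+\{u_+(\overline v_a)-u_+(\underline v_b)\}\frac{\log_+(\overline v_a/\alpha)}{\log(\underline v_b/\overline v_a)}\le c_{ab}(\alpha).$$
Minimize over $(a,b)$, and repeat the argument for $-X$. ∎

**Proof of Theorem 3.1.**

Let $\beta=q_0/(2p)$. On $\mathcal E$, if $\theta_i\notin CI_i$ then $\varepsilon_i\notin[-u_-(\beta R_i),u_+(\beta R_i)]$. We now follow the argument of B-Y. The count $R_i$ is a function of $X_{-i}$, so the last event has conditional probability $2\beta R_i$. Moreover $R\ge R_i$ whenever $i$ is selected. Thus
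$$FCR\le P(\mathcal E^c)+\sum_iE\frac{2\beta R_i}{R_i}\le\frac qp+q_0=q .$$
With $R_i$ replaced by $1$, a union bound gives the simultaneous statement. ∎

**Proof of Theorem 3.2.**

Keep $\beta=q_0/(2p)$. Say that $i$ is *selected on the right* if $X_i>\hat t_+(\beta\hat R)$, and *on the left* if $X_i<-\hat t_-(\beta\hat R)$. Since $\hat t_\pm\ge\hat u_\pm$, the interval (7) then lies in $(0,\infty)$ or in $(-\infty,0)$, respectively. It remains to bound the FCR.

*Step 1: for fixed $X_{-i}$, $\hat R$ is the same for all values of $X_i$ at which $i$ is selected on the right.*

Suppose this happens at $X_i=x$ with $\hat R=j_0$, and raise $X_i$ to $x'>x$. Order statistics smaller than $x$ keep their ranks and values. All others remain at least $x$.

For $j\ge j_0$ we have $\hat t_+(\beta j)<x$ before the change, so the minimum in (6) is attained at a pair with $X_{[a]}<x$. Every such pair gives the same value after the change, because $a<b<m$. Every other pair gives a value of at least $x$, both before and after. So $\hat t_+(\beta j)$ is unchanged for $j\ge j_0$.

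The function $\hat t_-$ uses only order statistics $X_{[l]}$ with $l\ge p+1-m$. These ranks exceed every admissible $a$, so the values are smaller than $x$ and are unchanged. Hence $\mathcal A_j$ is unchanged for all $j\ge j_0$, and $\hat R$ is still $j_0$.

Call this common value $R_i^+$, and define $R_i^-$ in the same way for the left. Both are functions of $X_{-i}$. Set them to $1$ if the corresponding selection is impossible.

*Step 2: the error bound.*

Let $d=\max(-\theta_i,0)$. Suppose that $\mathcal E$ holds, $i$ is selected, and $\theta_i$ lies below its interval.

- If $i$ is selected on the right, both $\varepsilon_i$ and $X_i$ exceed $u_+(\beta R_i^+)$. So $\varepsilon_i>u_+(\beta R_i^+)+d$.
- If $i$ is selected on the left, then $X_i<0$. So $u_+(\beta R_i^-)<\varepsilon_i<d$.

Convexity of $\Lambda$ and $S(0)=1/2$ imply $S(x+d)\le2S(x)S(d)$ for $x,d\ge0$. Given $X_{-i}$, the contribution of these two cases to the FCR is therefore at most
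$$\frac{S(u_+(\beta R_i^+)+d)}{R_i^+}+\frac{\{\beta R_i^--S(d)\}_+}{R_i^-}\le2\beta S(d)+\Big\{\beta-\frac{S(d)}p\Big\}_+\le\beta .$$
The last step uses $2S(d)\le1$ when the positive part vanishes, and $2\beta\le1/p$ otherwise. By reflection, the event that $\theta_i$ lies above its interval also contributes at most $\beta$. Hence $FCR\le2p\beta+q/p=q$. ∎

### A.2. Proofs of the Oracle Comparisons

We treat the right tail. The left tail follows by reflection. Write
$$L=\log p,\qquad D=\log(p/k),\qquad\xi=k/p+4\sqrt{\ell/p},\qquad K(z)=e^zH(Q(z)).$$
Thus $K(z)$ is the factor by which the signals change the tail probability at the noise quantile $Q(z)$. For $\theta\in\Theta_k$,
$$1-e^{-D}\le K(z)\le1+e^{z-D}. \tag{A.3}$$

**Lemma A.1** *Let $\theta\in\Theta_k$ and $\xi\le1/4$, and suppose $\mathcal E$ holds. Let $\log2\le z_2<z_1\le y$ and $\eta>0$ satisfy*
$$16\eta\le\min(1,z_1-z_2),\qquad pe^{-z_1}\ge100\ell/\eta^2,\qquad|\log K(z_1)|\le\eta,\qquad|\log K(z_2)|\le\eta .$$
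*Then*
$$\hat t_+(e^{-y})\le Q(z_1)+\{Q(z_1)-Q(z_2)\}\frac{y-z_1+4\eta}{z_1-z_2-8\eta}+\frac{2\xi}{f(0)} .$$

*Proof.* Take $a=\lceil pe^{-z_1+3\eta}\rceil$ and $b=\lfloor pe^{-z_2-3\eta}\rfloor$. Both are at least $64\ell/\eta^2$, so rounding changes their logarithms by less than $\eta/2$. The inequality $\mathrm{kl}(s,v)\ge(s-v)^2/\{2\max(s,v)\}$ shows that, for $j=a,b$, both $\log\underline v_j$ and $\log\overline v_j$ are within $2\sqrt{2\ell/j}\le\eta/2$ of $\log(j/p)$. Therefore
$$H(Q(z_1))<\underline v_a<\overline v_a\le e^{-z_1+4\eta}<e^{-z_2-4\eta}\le\underline v_b<\overline v_b<H(Q(z_2)).$$
Since $p\eta\ge10\sqrt{p\ell}$, we also have $b\le p/2-p\eta\le p-m$. So $(a,b)$ is admissible. By (A.1), $X_{[a]}<Q(z_1)$ and $X_{[b]}>Q(z_2)$.

Next, (A.1) and (A.2) give $(1-k/p)S(X_{[m]})\le1/2+2\sqrt{\ell/p}$. Hence $F(X_{[m]})\ge1/2-\xi$. Concavity of $\log F$ gives $F(x)\le\frac12e^{2f(0)x}$, and so
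$$X_{[m]}\ge\frac{\log(1-2\xi)}{2f(0)}\ge-\frac{2\xi}{f(0)} .$$
Substituting these bounds into (4) and (6) proves the lemma. ∎

**Proof of Theorem 4.1.**

We may assume $k\ge L$, because raising $k$ to $\lceil L\rceil$ changes $D$ only by a factor $1+o(1)$. Work on $\mathcal E$. For $1\le j\le p$ put
$$y=\log\frac{2p}{q_0j},\qquad y^*=\log\frac{2p}{qj}.$$
Then $y^*\ge\log(2/q)$ and $0<y-y^*=O(1/p)$. Choose
$$z_2=\log2,\qquad z_1=\min(y,\,D-\sqrt D),\qquad\eta=e^{-\sqrt D/4}.$$
We have $pe^{-z_1}\ge Le^{\sqrt D}$ and $\ell=O(L)$. Together with (A.3), this verifies the conditions of Lemma A.1 for large $p$. Since $Q(z_2)=0$ and $\hat u_+\le\hat t_+$,
$$\hat u_+(e^{-y})\le Q(z_1)\,\frac{y-\log2-4\eta}{z_1-\log2-8\eta}+\frac{2\xi}{f(0)} .$$

The first fraction is at most $\{1+o(1)\}\max\{1,\log(p/j)/D\}$, uniformly in $j$. By concavity,
$$Q(z_1)\le Q(y)\le Q(y^*)\frac{y-\log2}{y^*-\log2}=\{1+O(1/p)\}Q(y^*).$$
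Finally, $f/S$ is nondecreasing and $f/F$ is nonincreasing, so $f\le2f(0)$ everywhere. It follows that $Q(y^*)\ge(1-q)/\{4f(0)\}$, and hence $2\xi/f(0)\le8\xi Q(y^*)/(1-q)$. None of the error terms depends on $F$, $\theta$ or $j$. ∎

**Proof of Theorem 4.2.**

On $\mathcal E$ we have $\hat t_\pm\ge u_\pm$, so $\hat{\mathcal R}\subseteq BH_F(q)$. Write $R'=\#BH_F(q')$. If $R'=0$, this inclusion is all that $\mathcal M(q')$ requires. The last assertion of the theorem is therefore the case $r=1$ of the first.

Suppose $R'\ge r$. It suffices to show that, outside an event of vanishing probability,
$$\hat t_\pm\Big(\frac{q_0R'}{2p}\Big)\le u_\pm\Big(\frac{q'R'}{2p}\Big). \tag{A.4}$$
Indeed, (A.4) says that our set $\mathcal A_{R'}$ contains $BH_F(q')$. Then $\hat R\ge R'$ and $\hat{\mathcal R}\supseteq BH_F(q')$. The inclusion of intervals follows from $\hat u_\pm\le\hat t_\pm$ and monotonicity.

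Put
$$y=\log\frac{2p}{q'R'},\qquad Y=\max\Big\{D,\log\frac{2p}{q'r}\Big\},\qquad\omega=\frac D{\sqrt Y},\qquad g=\frac12\log\frac q{q'} .$$
Then $\omega\to\infty$ and $\omega\le\sqrt D$. For large $p$, the right-tail part of (A.4) follows from $\hat t_+(e^{-(y-g)})\le Q(y)$. All estimates below are uniform over $\theta\in\Theta_k$.

*Step 1: the oracle threshold.* We claim that, outside an event of vanishing probability, $R'\ge r$ implies
$$D/2\le y\le Y,\qquad K(y)\le2\omega/q'. \tag{A.5}$$

If $R'=j$, then at least $j-k$ zero means are selected. The number of zero means beyond the $j$th pair of oracle thresholds is binomial with mean at most $q'j$. For $j>\omega k$ and large $p$, we have $j-k\ge(1+q')j/2$. Chernoff's bound then gives $P(R'=j)\le e^{-c_0j}$, where $c_0>0$ depends only on $q'$. Summing over $j>\omega k$ shows that $R'\le\omega k$ with probability tending to one. In that case $y\ge D-\log\omega\ge D/2$. The bound $y\le Y$ follows from $R'\ge r$.

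Next let $x_j=u_+(q'j/(2p))$. If $R'=j$, then $N(x_j)\le j$. For any $j\ge1$ with $pH(x_j)>\omega j$, this has probability at most $e^{-\omega j/8}$ once $\omega\ge2$. The sum of these bounds tends to zero. Outside these events $pH(Q(y))\le\omega R'$, which is the second part of (A.5).

The remaining steps are deterministic on $\mathcal E$ and hold for every $y$ satisfying (A.5) and $pe^{-y}\ge q'/2$.

*Step 2: a common bound.* Suppose Lemma A.1 applies with $y-g$ in place of $y$. Write $d_1=y-z_1$ and $d_2=z_1-z_2$. Concavity gives $Q(z_1)\le Q(y)-d_1Q'(y)$ and $Q(z_1)-Q(z_2)\le d_2Q'(z_2)$.

Under either tail condition, $Q'(y)$ is bounded below by a negative power of $y$. Since $y\le\min(D^2,2L)$ for large $p$, we have $\xi/Q'(y)\to0$. The lemma therefore yields
$$\frac{\hat t_+(e^{-(y-g)})-Q(y)}{Q'(y)}\le-d_1+\frac{Q'(z_2)}{Q'(y)}\cdot\frac{d_1-g+4\eta}{1-8\eta/d_2}+o(1). \tag{A.6}$$
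We now choose $z_1$, $z_2$ and $\eta$ to make the right side negative.

*Step 3: case (T2).* Take $z_1=D/4$, $z_2=D/8$ and $\eta=D^{-2}$. The conditions of Lemma A.1 follow from (A.3) and $pe^{-z_1}\ge p^{3/4}$. We have $Q'(z_2)/Q'(y)=1+O(e^{-cD/8})$ and $d_1\le D^2$. So the right side of (A.6) is $-g+o(1)$.

*Step 4: case (T1).* Put $\Delta=\sqrt{y/\omega}$. By (A.5),
$$\Delta^2/y=1/\omega,\qquad\Delta D/y\ge\sqrt\omega,\qquad\Delta\ge(y/2)^{1/4}. \tag{A.7}$$
Take $z_1=y-\Delta$ and $z_2=y-2\Delta$. Then $z_2\ge y/2\ge D/4$ for large $p$. We first show that $K(z)\to1$ for $z\in\{z_1,z_2\}$.

Indices with $\theta_i\le0$ contribute at most $1$ in total to $K(z)$. An index with $\theta_i>0$ contributes $e^{h_i(z)}/p$, where
$$h_i(s)=s-\Lambda(Q(s)-\theta_i).$$
This function is locally Lipschitz. Its right derivative is
$$h_i'(s)=1-\Lambda'(Q(s)-\theta_i)\,Q'(s),$$
which is nonnegative because $\Lambda$ is convex and $\Lambda'(Q(s))Q'(s)=1$.

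There are at most $k$ indices with $\theta_i>0$. Those with $h_i(z)\le D/8$ contribute at most $e^{-7D/8}$ in total. For each of the others, $h_i(s)>D/8$ throughout $[z,y]$. This means that $Q(s)-\theta_i<Q(s-D/8)$, where $s-D/8\ge D/8\to\infty$. By convexity of $\Lambda$ and the lower bound in (T1),
$$h_i'(s)\ge1-\frac{Q'(s)}{Q'(s-D/8)}\ge1-\exp\Big(-\frac{cD}{8y}\Big)\ge\frac{c_1D}y .$$
Here $c_1>0$ depends only on $c$, since $D/y\le2$. Integrating over $[z,y]$ and using (A.7) gives $h_i(z)\le h_i(y)-c_1\sqrt\omega$. By (A.3) and (A.5),
$$1-e^{-D}\le K(z)\le1+e^{-7D/8}+\frac{2\omega}{q'}e^{-c_1\sqrt\omega}.$$
Both sides tend to one.

Now fix $\eta=\min(g,1)/24$. If $y\le L/2$, then $pe^{-z_1}\ge\sqrt p$. Otherwise (A.7) gives $pe^{-z_1}\ge(q'/2)\exp\{(L/4)^{1/4}\}$. In both cases $pe^{-z_1}/\ell\to\infty$, so Lemma A.1 applies.

The upper bound in (T1) gives $Q'(z_2)/Q'(y)\le\exp(4C\Delta/y)$. With $d_1=d_2=\Delta$, the right side of (A.6) is at most
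$$-g+12\eta+O(1/\Delta)+O(\Delta^2/y)+o(1)\le-g/2+o(1).$$
This proves (A.4). ∎

**Proof of Corollary 4.1.**

By scale equivariance, take $\sigma=1$. Let $d=\log(1/\pi_1)$ and $k=\lceil p\sqrt{\pi_1}\rceil$. Markov's inequality gives $P(\theta\notin\Theta_k)\le\sqrt{\pi_1}$. Also $D\ge\min(d/2,L)-\log2$. Along any subsequence with $d\ge L^{2/3}$, condition (8) holds and Theorem 4.2 applies.

It remains to treat $d<L^{2/3}$. Fix $s>1$ with $s^2\le1+\tau^2$ for all $p$. Put
$$t=\{4d/(1-s^{-2})\}^{1/2},\qquad r=\lfloor p\pi_1S(t/s)\rfloor .$$
Then $\log(p/r)=O(d)$, so $r\to\infty$ and $\log(p/r)=o(D^2)$.

The number of $i$ with $|X_i|>t$ is binomial with mean at least $2r$. It is therefore at least $r$ with probability tending to one. Mills' ratio is decreasing, so $S(t)\le\pi_1^2S(t/s)$, and hence $2pS(t)\le q'r$ for large $p$. Thus $\#BH_F(q')\ge r$ with probability tending to one. Apply Theorem 4.2 conditionally on $\theta$. ∎

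### A.3. Proof of the Lower Bound

**Proof of Theorem 4.3(a).**

Take unit scale, so that $f\propto e^{-\psi}$ with $\psi(x)=|x|^\gamma/\gamma$, and $S(x)\sim f(x)x^{1-\gamma}$. Pass to a subsequence on which $D\le A\sqrt L$ for a constant $A>0$. We construct one distribution of the data that has two explanations.

*Step 1: construction.* Define $T$, $T_1$, $\mu$, $\lambda$ and $\delta$ by
$$S(T)=\frac1{pL},\quad S(T_1)=\frac Lp,\quad\mu=3A\sqrt L\,T^{1-\gamma},\quad\lambda(x)=\frac{f(x-\mu)}{f(x)},\quad\delta=\frac1{\lambda(T)} .$$
The function $\lambda$ is increasing. We have $T\sim T_1\sim(\gamma L)^{1/\gamma}$, and consequently
$$\mu/T\asymp L^{-1/2},\qquad\mu^2T^{\gamma-2}=O(1),\qquad\log\lambda(T)\sim3A\sqrt L,\qquad\log\lambda(T/2)\sim2^{1-\gamma}\log\lambda(T). \tag{A.8}$$
Also $T-T_1=O(T^{1-\gamma}\log L)$, and $(\log\lambda)'=O(\mu T^{\gamma-2})$ on $[T/2,T]$. It follows that $\lambda(T_1)\sim\lambda(T)$. The tail formula for $S$ then gives
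$$\delta S(T_1-\mu)\sim S(T_1),\qquad\delta S(T-\mu)\sim S(T),\qquad\delta^2S(T-2\mu)=O(S(T)). \tag{A.9}$$

Let $\rho_1\in(0,1/q-1)$ be a small constant, to be fixed in Step 2. Put $\rho_2=1/q-1-\rho_1/2$. Take independent variables $W_i$, $V_i$ and $\varepsilon_i$ as follows:

- $W_i$ equals $\mu$ and $-\mu$ with probability $\rho_1\delta$ each, and is zero otherwise;
- $V_i$ equals $\mu$ and $-\mu$ with probability $\rho_2\delta$ each, and is zero otherwise;
- $\varepsilon_i\sim F$.

Set $X_i=V_i+W_i+\varepsilon_i$. In the first explanation, the means are $V+W$ and the noise is $\varepsilon$. In the second, the means are $V$ and the noise is $W+\varepsilon$.

By (A.8), $p\delta=o(k)$. So both $V$ and $V+W$ lie in $\Theta_k$ with probability tending to one. By (A.9),
$$P\big(\max_i|X_i|>T\big)+P\big(\max_i|W_i+\varepsilon_i|>T\big)=O(1/L). \tag{A.10}$$

*Step 2: the density $f_1$ of $W_1+\varepsilon_1$ is log-concave on $[-T,T]$.*

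The function $\log f_1$ is even and continuously differentiable. It is twice differentiable except possibly at $0$ and $\pm\mu$. With moments taken conditionally on $W_1+\varepsilon_1=x$,
$$(\log f_1)''(x)=\operatorname{Var}\psi'(x-W_1)-E\psi''(x-W_1)\le E\big[\{\psi'(x-W_1)-\psi'(x)\}^2-\psi''(x-W_1)\big].$$
For $w=\pm\mu$, let $b_w(x)$ be the conditional odds of $W_1=w$ against $W_1=0$. For $x>0$ and large $p$, $b_w(x)\le2\rho_1\delta\max\{1,\lambda(x)\}$. It suffices to prove, for $0<x\le T$, $x\ne\mu$ and $w=\pm\mu$, that
$$b_w(x)\big[\{\psi'(x-w)-\psi'(x)\}^2-\psi''(x-w)\big]\le\tfrac12\psi''(x). \tag{A.11}$$
There are three ranges.

- Suppose $T/2\le x\le T$. Then $b_w(x)\le2\rho_1$. By (A.8), the squared difference is $O(\mu^2T^{2\gamma-4})$, which is at most $C_1\psi''(x)$ for a constant $C_1$ depending only on $A$ and $\gamma$. Fix $\rho_1\le1/(4C_1)$. Then (A.11) holds.
- Suppose $\gamma>2$ and $0<x<\mu/2$. In this case $\mu\to0$. The squared difference is $O(\mu^{2\gamma-2})$, while $\psi''(x-w)\ge(\gamma-1)(\mu/2)^{\gamma-2}$. The left side of (A.11) is negative for large $p$.
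- For all other $x<T/2$, (A.8) gives $b_w(x)\le e^{-c_2\sqrt L}$ for some $c_2>0$. The squared difference is at most a power of $L$. Moreover $\psi''(x)$ is at least a negative power of $L$, because it is at least $\psi''(T)$ if $\gamma\le2$, and at least $\psi''(\mu/2)$ if $\gamma>2$. So (A.11) holds for large $p$.

Let $\tilde F$ be the law of $W_1+\varepsilon_1$ conditioned on $[-T,T]$. It is symmetric and log-concave, so $\tilde F\in\mathcal F$.

*Step 3: a valid rule often selects nothing.*

By (A.10), the joint law of $(V,X)$ is within $o(1)$ in total variation of the law with means $V$ and noise $\tilde F$. Validity therefore implies
$$E\,\frac{\#\{i\in\mathcal R:V_i=0\}}{\max(R,1)}\le q+o(1). \tag{A.12}$$
For $0\le x\le T$ and large $p$, writing out the three terms of $f_1$ gives
$$f_1(x-\mu)\le\lambda(T)f_1(x)+f(x),\qquad f_1(x+\mu)\le f(x)\le2f_1(x).$$
By symmetry, for all $|x|\le T$,
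$$\frac{P(V_i\ne0\mid X_i=x)}{P(V_i=0\mid X_i=x)}\le\frac{\rho_2\delta\{\lambda(T)+4\}}{1-2\rho_2\delta}=\rho_2+o(1).$$
Suppose $R>0$ and $\max_i|X_i|\le T$. Then the conditional expectation given $X$ of the ratio in (A.12) is at least $1/\{1+\rho_2+o(1)\}$. With (A.10), this shows
$$P(R>0)\le q(1+\rho_2)+o(1)=1-q\rho_1/2+o(1).$$

*Step 4: the oracle selects many signals.*

Use the first explanation, $\theta=V+W$. Since $1+\rho_1+\rho_2>1/q$, we can fix $q'<q$ with $q'(1+\rho_1+\rho_2)>1$. By (A.9) and Chebyshev's inequality, the set $\{i:|X_i|>T_1\}$ contains $\{2+o_P(1)\}L$ zero means and at least $\{2(\rho_1+\rho_2)-o_P(1)\}L$ nonzero means.

With probability tending to one, its size $n$ therefore satisfies $q'n/(2p)\ge L/p=S(T_1)$. In that case $BH_F(q')$ contains the whole set.

Thus, with probability at least $q\rho_1/2-o(1)$, three events hold together: $\theta\in\Theta_k$, $\mathcal R=\emptyset$, and $BH_F(q')$ selects at least $\rho_1L$ nonzero means. Conditioning on $\theta$ proves (a) with $c=q\rho_1/2$. ∎

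**Proof of Theorem 4.3(b).**

Take $F=N(0,1)$. Let the $\theta_i$ independently equal $1$ and $-1$ with probability $\delta=e^{-\sqrt L}/4$ each, and zero otherwise. The expected number of nonzero means is at most $k/2$, and $k\to\infty$. So $\theta\in\Theta_k$ with probability tending to one.

The marginal density $f_1$ of $X_i$ is symmetric, and
$$(\log f_1)''(x)=-1+\operatorname{Var}(\theta_i\mid X_i=x)\le0 .$$
The data therefore have exactly the law obtained from zero means and a noise law in $\mathcal F$. In that model the FDR equals $P(R>0)$. Hence $P(\mathcal R=\emptyset)\ge1-q-o(1)$.

Put $t=1.1\sqrt L$. Then $pS(t)=p^{0.395+o(1)}$, and
$$\delta S(t-1)/S(t)\sim\delta e^{t-1/2}\to\infty .$$
With probability tending to one, the number of nonzero means with $|X_i|>t$ exceeds both $2pS(t)/q'$ and $p^{1/3}$. The rule $BH_F(q')$ then selects all of them. Conditioning on $\theta$ completes the proof. ∎
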